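# Minimax hypothesis tests for structured rank correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing, from $n$ independent observations with unknown continuous margins, that the pairwise Kendall or Spearman correlations lie in a given linear space. We determine, up to universal constants, the smallest Euclidean departure that can be detected uniformly over all alternative copulas. One formula covers every linear space, every family of null copulas, every dimension, and every error level between $e^{-n}$ and $1/4$. For Kendall's tau, we evaluate it for block, banded and Toeplitz structures. Partial exchangeability gives the same rate as the block pattern that it implies, and a randomization test with finite-sample level attains this rate. At a fixed error level, we also obtain the exact asymptotic minimax constant whenever the Frobenius norm term of the formula dominates the others.

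*Keywords:* copula, Kendall's tau, minimax separation, partial exchangeability, Spearman's rho.

## 1 Introduction

Parsimonious models for a random vector $X=(X_1,\dots,X_d)$ often force a pattern on its rank correlation matrix. Let $\tau$ collect the $p=d(d-1)/2$ entries above the diagonal of this matrix. Equicorrelation, block, banded and Toeplitz patterns are all of the form

$$H_0:\ \tau\text{ belongs to the column space of }B,\tag{1}$$

for a known $p\times L$ matrix $B$ of rank $L<p$.

Perreault, Nešlehová and Duchesne (2020) test (1) for Kendall's tau, assuming only continuous margins. They also test the stronger hypothesis $H_0^*$ of partial exchangeability. Their high-dimensional theory concerns the null distribution of a maximum statistic, and their power calculations are for fixed $d$. In their simulations, the Euclidean tests lose much of their power as $d$ grows, and all tests behave better under $H_0^*$. This leaves open which departures can be detected by any test, and how much is gained by assuming a more specific null model.

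The main result of this paper answers both questions for Euclidean departures. Let $P$ project onto the orthogonal complement of the columns of $B$, and let $\mathcal N$ be any family of copulas satisfying (1). For a total error probability $\alpha=e^{-u}\in[e^{-n},1/4]$, the smallest value of $\|P\tau\|^2$ that is detectable uniformly over all copulas is of order

$$\sup_{C\in\mathcal N}\Big\{\frac{\|\Sigma(C)\|_F\sqrt u}{n}+\frac{\|\Sigma(C)\|_{\rm op}\,u}{n}\Big\}+\frac{D^2u^2}{n^2}.$$

Here $\Sigma(C)$ is the asymptotic covariance matrix of $P\hat\tau$, and $D^2\in[p-L,p]$ depends only on $B$. Covariance matrices under the alternative do not appear. The lower bound holds at each individual null copula, even a singular one.

For rank correlations, Leung and Drton (2018) prove rate optimality of tests of independence against Gaussian equicorrelation when $d$ is proportional to $n$. Chakraborty and Das (2026) develop Gaussian and bootstrap approximations for norms of $U$-statistics, and obtain a separation rate $(d/n)^{1/2}$ for vanishing Kendall's taus. Theorem 4.1 below shows that, for fixed $\alpha$ and $d\le n$, this is the rate at the independence copula against all alternatives. It becomes $d^{3/4}n^{-1/2}$ when the null contains every copula with vanishing taus.

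The closest general results concern means. Blanchard and Fermanian (2021) bound the separation in terms of the Frobenius and operator norms of a covariance matrix shared by both hypotheses. Their upper bounds cover Gaussian and bounded data, and their lower bounds are Gaussian. Canonne et al. (2021) test the uniform law on the hypercube against arbitrary laws with a large mean. Diakonikolas, Kane and Pensia (2022) allow log-concave alternatives with arbitrary covariance, and we use their observation that a large variance under the alternative can itself cause rejection. These last two papers work at constant error probability. Seeking optimality at each null distribution follows Valiant and Valiant (2017).

Section 2 collects preliminaries. Section 3 introduces the test statistics and states the main theorem. Section 4 treats partial exchangeability and other special cases, Section 5 gives exact asymptotics, and Section 6 concludes. Proofs are in Appendices A–D.

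## 2 Preliminary considerations

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|Z\|_{L^j}=(E\|Z\|^j)^{1/j}$. The letters $c$ and $A$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

Let $P=I_p-BB^+$. We allow $L=0$, in which case $P=I_p$. For $s\in\mathbb R^d$, put $\chi(s)=(s_is_j)_{i<j}$, and define

$$D=\max_{s\in\{-1,1\}^d}\|P\chi(s)\|.$$

A uniformly distributed sign vector $S$ satisfies $E\chi(S)\chi(S)^\top=I_p$. Hence $p-L\le D^2\le p$.

### 2.2 Estimation of rank correlations

From now on, $X_1,\dots,X_n$ denote independent vectors with a common law $F$ having continuous margins and copula $C$. Kendall's vector is $\tau=Eh(X_1,X_2)$, where $h(x,y)=\chi\{\operatorname{sign}(x-y)\}$ is a kernel of order $k=2$.

Spearman's vector is the mean of the kernel of order $k=3$

$$h(x_1,x_2,x_3)=\sum_{\nu=1}^3\Big\{\chi\Big(\frac{s_\nu+s'_\nu}2\Big)-\chi\Big(\frac{s_\nu-s'_\nu}2\Big)\Big\},$$

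where $s_\nu,s_\nu'$ are the sign vectors of $x_\nu$ minus each of the other two points. Except in Section 4, $\tau$ may denote either vector.

Set $\mu=P\tau$, so that (1) reads $\mu=0$. The Hoeffding decomposition is

$$Ph(x_1,\dots,x_k)=\mu+\sum_{l=1}^k\ \sum_{|I|=l}h_l(x_I),$$

where $h_l$ has $F$-mean zero in each argument. Let $g=kh_1$ and $\Sigma=\operatorname{cov}\{g(X_1)\}$. Both $\mu$ and $\Sigma$ depend only on $C$.

Put $\Delta=D/m$. We call $Y$ a *batch vector* of size $m$ with parameters $(\mu,\Sigma)$ if

$$Y=\mu+\frac1m\sum_{\nu=1}^m g_\nu+\rho,\tag{2}$$

where:

- the $g_\nu$ are i.i.d. and centered, with covariance $\Sigma$ and $\|g_\nu\|\lesssim D$;
- $\rho$ is centered and uncorrelated with the $g_\nu$, and $\|\rho\|_{L^j}\lesssim j\Delta$ for all $j\ge2$.

We then write $R=EYY^\top=\mu\mu^\top+\Sigma/m+\operatorname{cov}(\rho)$ and $\|v\|_R^2=v^\top Rv$.

**Lemma 2.1.** *(a) Everywhere, $\|Ph\|\le6D$ and $\|h_l\|\lesssim D$.*

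*(b) Suppose that $F$ is supported on $[0,1]^d$ and let $s\in\{-1,1\}^d$. If $x_i>1$ when $s_i=1$ and $x_i<0$ when $s_i=-1$, then $g(x)=k\{P\chi(s)-\mu\}$.*

*(c) The $U$-statistic with kernel $Ph$, computed from $m\ge3$ observations, is a batch vector.*

**Lemma 2.2.** *If $Y,Y'$ are i.i.d. batch vectors, then for every $v\in\mathbb R^p$,*

$$\|\langle Y,v\rangle\|_{L^4}\lesssim\|v\|_R+\Delta\|v\|,\qquad \|\langle Y,Y'\rangle\|_{L^4}\lesssim\|R\|_F+\Delta^2.$$

### 2.3 Minimax separation

A *null model* is any nonempty family $\mathcal N$ of copulas with $\mu=0$. The risk of a possibly randomized test $\phi$ at separation $\varepsilon$ is

$$\sup_{F:\,C\in\mathcal N}E_F\phi+\sup_{F:\,\|\mu\|\ge\varepsilon}E_F(1-\phi).$$

Both suprema allow all continuous margins, and an empty supremum is zero. Let $\varepsilon_*(\mathcal N)$ be the infimum of the $\varepsilon>0$ at which some test has risk at most $\alpha$. With $u=\log(1/\alpha)$, define

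$$r(C)=\frac{\|\Sigma(C)\|_F\sqrt u}{n}+\frac{\|\Sigma(C)\|_{\rm op}\,u}{n}+\frac{D^2u^2}{n^2},\qquad r(\mathcal N)=\sup_{C\in\mathcal N}r(C).\tag{3}$$

Throughout, $e^{-n}\le\alpha\le1/4$.

## 3 Test statistics and their optimality

Given vectors $Y_1,\dots,Y_{2M}$, consider

$$\Lambda=\max_{x,y\in\{-1,1\}^M}\frac1{M^2}\sum_{a,b=1}^Mx_ay_b\langle Y_a,Y_{M+b}\rangle.\tag{4}$$

For i.i.d. batch vectors, taking all signs positive gives an unbiased estimator of $\|\mu\|^2$. That estimator can be negative with substantial probability when the variance is large. Maximizing over the signs prevents the noise from cancelling the signal.

**Proposition 3.1.** *If $Y_1,\dots,Y_{2M}$ are i.i.d. batch vectors, then with probability at least $1-Ae^{-cM}$,*

$$\Lambda+\Delta^2\asymp Q:=\|\mu\|^2+\frac{\|\Sigma\|_F}{m\sqrt M}+\frac{\|\Sigma\|_{\rm op}}m+\Delta^2.$$

Take $M=\lceil A_0u\rceil$, with a universal $A_0$ for which the exceptional probability is at most $\alpha/4$. If $n\ge12M$, form $4M$ disjoint batches of $m=\lfloor n/(4M)\rfloor$ observations. Let $Y_a$ be the $U$-statistic with kernel $Ph$ on batch $a$.

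Compute $\Lambda$ from $Y_1,\dots,Y_{2M}$. Compute $\Lambda^\circ$ by the same formula from the differences $Y_a-Y_{2M+a}$, $a\le2M$, which are batch vectors with parameters $(0,2\Sigma)$. Each of the relations

$$\Lambda+\Delta^2\asymp\|\mu\|^2+r(C),\qquad\Lambda^\circ+\Delta^2\asymp r(C)\tag{5}$$

then holds with probability at least $1-\alpha/4$, whatever the copula. Both statistics depend only on ranks. They are computed by enumerating $2^M\le\alpha^{-A}$ sign vectors $y$. If $n<12M$, the tests below are defined never to reject.

**Theorem 3.1.** *For every $d$, $B$, null model $\mathcal N$, sample size $n$ and $\alpha\in[e^{-n},1/4]$,*

$$\varepsilon_*(\mathcal N)^2\asymp r(\mathcal N).$$

*For a universal $A_1$, the test that rejects when $\Lambda>A_1r(\mathcal N)$ attains this order.*

Thus a composite null model is, up to a constant, no harder to test than its hardest member. The next test requires no choice of $\mathcal N$.

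**Theorem 3.2.** *There are universal $A_2,A_3$ such that the test rejecting when $\Lambda>A_2(\Lambda^\circ+\Delta^2)$ has level $\alpha/2$ over all of $H_0$. It has power at least $1-\alpha/2$ at every copula $C$ with $\|\mu(C)\|^2\ge A_3r(C)$.*

## 4 Partial exchangeability and other special cases

In this section, $\tau$ is Kendall's vector and $T$ is the corresponding matrix.

### 4.1 Separation rates

Let $\mathcal G$ be a partition of $\{1,\dots,d\}$ into $K<d$ clusters, and put $q=d-K$. The hypothesis $H_0^*$, due to Perreault, Duchesne and Nešlehová (2019), states that $C$ is invariant under permutations within clusters. It implies the *block pattern*: for $i\ne j$, $T_{ij}$ depends only on the clusters of $i$ and $j$.

**Theorem 4.1.** *Let $d\ge3$ and $\alpha\in[e^{-n},1/4]$. With $B$ spanning the indicated pattern, the following orders hold.*

| Null model $\mathcal N$ | Order of $\varepsilon_*(\mathcal N)^2$ |
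|---|---|
| (a) All copulas with the block pattern of $\mathcal G$ | $d\sqrt{qu}/n+du/n+dqu^2/n^2$ |
| (b) All copulas satisfying $H_0^*$, with the same $B$ | $d\sqrt{qu}/n+du/n+dqu^2/n^2$ |
| (c) All copulas with $T_{ij}=0$ for $j-i\ge b$, for an integer $1\le b\le d/2$ | $d^{3/2}\sqrt{bu}/n+dbu/n+d^2u^2/n^2$ |
| (d) All copulas with Toeplitz $T$ | $d^2u/n$ |
| (e) The independence copula, with $L=0$ | $d\sqrt u/n+u/n+d^2u^2/n^2$ |

By (a) and (b), assuming partial exchangeability does not improve the minimax rate for any partition or error level. The pattern itself matters greatly. For fixed $\alpha$ and $d\le n^2$, the detectable root-mean-square departure $\varepsilon_*/\sqrt p$ is of order $d^{-1/4}n^{-1/2}$ for equicorrelation, but $n^{-1/2}$ for the Toeplitz pattern.

### 4.2 A randomization test

Symmetry does permit finite-sample calibration. Let $G$ be any group of permutations of $\{1,\dots,d\}$ that moves some pair $\{i,j\}$. Let $B$ span the $G$-invariant vectors of $\mathbb R^p$, and let $\mathcal N_G$ be the family of $G$-invariant copulas. This includes $H_0^*$.

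With unknown margins, the observations themselves need not be invariant; see Beare and Seo (2020) for an asymptotic treatment of the bivariate case. However, under $\mathcal N_G$ the independent sign vectors $S_\nu=\operatorname{sign}(X_{2\nu-1}-X_{2\nu})$ have invariant laws.

Let $\Lambda^*$ be (4) computed from $2M$ disjoint averages of $m$ vectors $P\chi(S_\nu)$. Let $\Lambda^*_\pi$ be its value when each $S_\nu$ is replaced by $\pi_\nu S_\nu$, with independent uniform $\pi_\nu\in G$.

**Theorem 4.2.** *The test that rejects when $\Pr(\Lambda^*_\pi\ge\Lambda^*\mid X_1,\dots,X_n)\le\alpha$ has level $\alpha$ over $\mathcal N_G$. With $M,m$ as in Section 3, it has power at least $1-\alpha$ at every copula with $\|\mu\|^2\ge A\,r(\mathcal N_G)$.*

## 5 Asymptotic distributions and power under local alternatives

Now let $d$, $B$ and the copulas depend on $n$, and let $M\to\infty$. With $J=4M$ batches of size $m=\lfloor n/J\rfloor$, define

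$$W=\frac1{J(J-1)}\sum_{a\ne b}\langle Y_a,Y_b\rangle,\qquad V=\frac1M\sum_{a=1}^M\langle Y_a,Y_{M+a}\rangle^2.$$

The statistic $W$ is that of Bai and Saranadasa (1996) and Chen and Qin (2010), applied to batches.

**Proposition 5.1.** *Suppose that $M\to\infty$ and $\|\Sigma\|_{\rm op}+MD^2/n=o(\|\Sigma\|_F)$. If $n\|\mu\|^2/(\sqrt2\|\Sigma\|_F)\to\zeta\in[0,\infty)$, then $JW/\sqrt{2V}\rightsquigarrow N(\zeta,1)$.*

This gives a test with Normal critical values. The next theorem shows that its constant cannot be improved. Let $\Phi$ be the standard Normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

**Theorem 5.1.** *Fix $\alpha\in(0,1/4]$. Let $\mathcal N_n$ be null models and put $v_n=\sup_{\mathcal N_n}\|\Sigma\|_F$. If*

$$\sup_{\mathcal N_n}\|\Sigma\|_{\rm op}+D^2/n=o(v_n),\tag{6}$$

*then, with no restriction on the alternatives,*

$$\varepsilon_*(\mathcal N_n)^2=\{2\sqrt2\,z_{\alpha/2}+o(1)\}\,\frac{v_n}n.$$

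By the calculations in Appendix C, condition (6) holds in cases (a) and (b) of Theorem 4.1 when $q\to\infty$ and $q=o(n^2)$. It holds in case (c) when $d/b\to\infty$ and $d/b=o(n^2)$. In case (e), it holds when $d\to\infty$ and $d=o(n)$, and then $\varepsilon_*^2\sim(8/9)z_{\alpha/2}\,d/n$.

## 6 Discussion

For Euclidean departures, Theorem 3.1 reduces the minimax analysis of any null model to bounding $D$ and two norms of a covariance matrix. Its dependence on $\alpha$ quantifies the cost of small levels, such as those needed when many candidate structures are tested. It also covers Spearman's rho, for which Perreault et al. (2020) left a high-dimensional theory open.

The universal constants in Sections 3 and 4 have not been optimized, and finite-sample performance has not been studied. The lower bounds use the fact that the margins are unknown. Sparse departures, for which maximum statistics are designed, are not treated separately.

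## Appendix A. Proofs from Section 2

Standard concentration, symmetrization and contraction inequalities are used as in Boucheron, Lugosi and Massart (2013).

### A.1 Proof of Lemma 2.1

(a) For $x\in[-1,1]^d$, we have $\chi(x)=E\chi(S)$, where $S$ has independent sign coordinates and mean $x$. Hence $\|P\chi(x)\|\le D$, and the bounds follow.

(b) This is immediate for Kendall's kernel. For Spearman's, the term centered at $x$ equals $\chi(s)$. The other two terms are linear in $\operatorname{sign}(X_2-X_3)$ with fixed coefficients, so they have mean zero.

(c) Hoeffding's decomposition gives (2) with $\rho=\sum_{l\ge2}\binom klU_l$, where $U_l$ is the $U$-statistic with kernel $h_l$. This $\rho$ is centered and uncorrelated with the $g(X_\nu)$.

Real martingale differences satisfy $\|\sum\xi_i\|_{L^j}^2\le(j-1)\sum\|\xi_i\|_{L^j}^2$ for $j\ge2$ (Rio, 2009). The inequality extends to vectors by taking inner products with an independent standard Gaussian vector. Apply it $l$ times to $\sum_{i_1<\dots<i_l}h_l$, starting with the largest index. This gives $\|U_l\|_{L^j}\lesssim D(j/m)^{l/2}$. Since also $\|U_l\|\lesssim D$, we get $\|\rho\|_{L^j}\lesssim jD/m$. ∎

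### A.2 Proof of Lemma 2.2

For i.i.d. centered vectors or scalars $\xi_\nu$, expansion gives

$$E\Big\|\frac1m\sum_\nu\xi_\nu\Big\|^4\le3\Big(\frac{E\|\xi_1\|^2}m\Big)^2+\frac{E\|\xi_1\|^4}{m^3}.\tag{7}$$

Let $Z=m^{-1}\sum g_\nu$ and $\Sigma_m=\Sigma/m\preceq R$. By (7), $E\langle Z,v\rangle^4\lesssim\|v\|_R^4+\Delta^2\|v\|^2\|v\|_R^2$. Also, $|\langle\mu,v\rangle|\le\|v\|_R$ and $\|\langle\rho,v\rangle\|_{L^4}\lesssim\Delta\|v\|$. The first claim follows, for both $Y$ and $Z$.

Applying (7) successively to $Z$ and its independent copy $Z'$ gives

$$\begin{aligned}E\langle Z,Z'\rangle^4&\le9\|\Sigma_m\|_F^4+6m^{-3}E\|\Sigma_m^{1/2}g_1\|^4+m^{-6}E\langle g_1,g_1'\rangle^4\\&\lesssim\|\Sigma_m\|_F^4+\Delta^2\|\Sigma_m\|_F^3+\Delta^4\|\Sigma_m\|_F^2.\end{aligned}$$

Finally, $\langle Y,Y'\rangle=\langle Z,Z'\rangle+\langle Z,\mu+\rho'\rangle+\langle\mu+\rho,Y'\rangle$. By conditioning and the first claim, the last two terms have $L^4$ norm $\lesssim\|R\|_{\rm op}+\Delta^2$. ∎

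## Appendix B. Proofs from Section 3

### B.1 Proof of Proposition 3.1

Write $Y_b'=Y_{M+b}$.

*Upper bound.* We use the following case of Theorem 3.3 of Giné, Latała and Zinn (2000). Let $\xi_i,\xi_i'$, $i\le N$, be independent centered vectors of norm at most $D$. Suppose that their covariance matrices have Frobenius norm at most $\sigma_F$ and operator norm at most $\sigma_{\rm op}$. Then

$$\Pr\Big\{\Big|\sum_{i,j}\langle\xi_i,\xi'_j\rangle\Big|>A\big(N\sigma_F\sqrt t+N\sigma_{\rm op}t+D^2t^2\big)\Big\}\le Ae^{-t}.\tag{8}$$

Indeed, the four parameters of that theorem multiply $t^{1/2},t,t^{3/2},t^2$ and are at most $N\sigma_F$, $N\sigma_{\rm op}$, $D\sqrt{N\sigma_{\rm op}}$, $D^2$. The third term is the geometric mean of the second and fourth.

For a sign vector $x$, write $M^{-1}\sum x_aY_a=Z_x+w_x$, where $Z_x$ collects the $g$-terms of (2). Define $Z'_y,w'_y$ likewise. The moment bound on $\rho$ gives $E\exp\{\|\rho\|/(A\Delta)\}\le2$. Hence, except with probability $2e^{-M}$, all $w_x$ and $w_y'$ have norm $\lesssim\|\mu\|+\Delta\lesssim\sqrt Q$.

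Fix $x,y$. Apply (8) with $N=mM$ and $t=3M$, and apply Bernstein's inequality conditionally on each half of the batches. Except with probability $Ae^{-3M}$,

$$|\langle Z_x,Z'_y\rangle|\lesssim Q,\qquad|\langle Z_x,w'_y\rangle|\lesssim\sqrt Q\|w'_y\|,\qquad|\langle w_x,Z'_y\rangle|\lesssim\sqrt Q\|w_x\|.$$

A union bound over the $4^M$ pairs gives $\Lambda\lesssim Q$.

*Lower bound.* Put $\lambda=\|R\|_{\rm op}$ and $f=\|R\|_F/\sqrt M$, so that $Q\lesssim\lambda+f+\Delta^2$. We show that, for a universal $\beta\ge1$, each of the following holds with probability at least $1-Ae^{-cM}$:

1. if $\|R\|_F\ge\Delta^2$, then $\Lambda\gtrsim f$;
2. if $\lambda\ge\Delta^2$ and $f\le\lambda/\beta$, then $\Lambda\gtrsim\lambda$.

These suffice. There is nothing to prove if $\max(\lambda,f)\le\Delta^2$. Otherwise, use Claim 1 when $f>\lambda/\beta$ and Claim 2 when $f\le\lambda/\beta$.

*Claim 1.* We have $E\langle Y,Y'\rangle^2=\|R\|_F^2$. By Lemma 2.2 and the Paley–Zygmund inequality, $|\langle Y,Y'\rangle|\ge\|R\|_F/2$ with probability at least a universal $p_0>0$. By bounded differences, a fraction at least $p_0/2$ of the pairs $(Y_a,Y'_b)$ has this property, except with probability $e^{-cM}$.

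Average over $y$ in (4), and use the Khintchine and Cauchy–Schwarz inequalities:

$$M^2\Lambda\ge\frac1{\sqrt2}\sum_a\Big(\sum_b\langle Y_a,Y'_b\rangle^2\Big)^{1/2}\ge\frac1{\sqrt{2M}}\sum_{a,b}|\langle Y_a,Y'_b\rangle|\gtrsim M^2f.$$

*Claim 2.* Let $e$ be a leading unit eigenvector of $R$, and put $z=E\{\operatorname{sign}(\langle Y,e\rangle)Y\}$. For every $w$, we have $\langle z,w\rangle\le E|\langle Y,w\rangle|$, so $\|z\|\le\sqrt\lambda$. Lemma 2.2 and Hölder's inequality give $\langle z,e\rangle=E|\langle Y,e\rangle|\gtrsim\sqrt\lambda$.

Thus $\|z\|_R\asymp\lambda$ and $\|\langle Y,z\rangle\|_{L^4}\lesssim\lambda$. By Paley–Zygmund, there are universal $c_1,p_1>0$ with

$$\Pr(|\langle Y,z\rangle|\ge2c_1\lambda)\ge2p_1.\tag{9}$$

We next approximate $z$ by a point of $\mathcal Z=\{M^{-1}\sum y_bY_b':y\in[-1,1]^M\}$. The empirical process step is of the kind used by Lugosi and Mendelson (2019). Let $\mathcal E=\{R^{1/2}v:\|v\|\le1\}$. By the minimax theorem,

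$$\min_{z'\in\mathcal Z}\|z-z'\|_R=\max_{w\in\mathcal E}\Big\{\langle z,w\rangle-\frac1M\sum_b|\langle Y'_b,w\rangle|\Big\}.$$

Let $\psi(t)=\min(|t|,\beta\lambda)$. For $w\in\mathcal E$, we have $E\langle Y,w\rangle^2\le\lambda^2$, so $\langle z,w\rangle\le E\psi(\langle Y,w\rangle)+\lambda/\beta$. The last maximum is therefore at most

$$\frac\lambda\beta+\sup_{w\in\mathcal E}\Big\{E\psi(\langle Y,w\rangle)-\frac1M\sum_b\psi(\langle Y_b',w\rangle)\Big\}.$$

By symmetrization and contraction, this supremum has mean at most $2(E\|Y\|_R^2/M)^{1/2}=2f$. By bounded differences, it exceeds its mean by $\lambda/\beta$ with probability at most $e^{-2M/\beta^4}$. Outside this event, some $z'\in\mathcal Z$ satisfies $\|z-z'\|_R\le4\lambda/\beta$.

Condition on the $Y'_b$, and choose $\beta$ with $16/(\beta c_1)^2\le p_1$. Chebyshev's inequality and (9) give $\Pr(|\langle Y_a,z'\rangle|\ge c_1\lambda)\ge p_1$. Except with probability $e^{-cM}$, this event occurs for at least $p_1M/2$ indices $a\le M$. By bilinearity, (4) is also the maximum over $x,y\in[-1,1]^M$. Hence $\Lambda\ge M^{-1}\sum_a|\langle Y_a,z'\rangle|\gtrsim\lambda$. ∎

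### B.2 Proof of Theorem 3.2 and of the upper bound in Theorem 3.1

If $n<12M$, then $u\gtrsim n$ and $r(C)\gtrsim D^2$ for all $C$. As $\|\mu\|\le6D$, the alternatives are empty when the constants are large enough.

Otherwise use (5), noting that $\Delta^2\lesssim r(C)$ for every $C$. Under the null, it gives $\Lambda\lesssim r(C)\lesssim\Lambda^\circ+\Delta^2$. Under any alternative, it gives $\Lambda\ge c\|\mu\|^2-\Delta^2$ and $\Lambda^\circ+\Delta^2\lesssim r(C)$. Both assertions follow. ∎

### B.3 An auxiliary lemma

Let $F$ be a copula with $\mu=0$. If $F+\nu$ is a probability law with continuous margins, the Hoeffding decomposition under $F$ gives

$$\mu(F+\nu)=\int g\,d\nu+\sum_{l=2}^k\binom kl\int h_l\,d\nu^{\otimes l}.\tag{10}$$

For $t>0$, put $\gamma=\sqrt t\,g$, $\Gamma=t\Sigma$, $w=\|\Gamma\|_F$ and $\delta=tD^2$. Let $\theta,\theta'$ be independent $N(0,I_p)$ vectors, and define

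$$s_\theta=\sin\langle\theta,\gamma\rangle,\qquad \frac{dF_\theta}{dF}=1+\frac12\Big(s_\theta-\int s_\theta\,dF\Big),\qquad\Psi=\operatorname{cov}_F(s_\theta,s_{\theta'}).$$

Each $F_\theta$ is a probability law with continuous margins. The likelihood ratios of $F_\theta^n$ and $F_{\theta'}^n$ have inner product $(1+\Psi/4)^n\le e^{n\Psi/4}$ in $L^2(F^n)$.

**Lemma B.1.** *Suppose that $\delta\le c$.*

*(a) Both $E\|2\sqrt t\,\mu(F_\theta)-\Gamma\theta\|^2$ and $E(\Psi-\theta^\top\Gamma\theta')^2$ are $\lesssim\delta w^2$.*

*(b) If $|y|\,\|\Gamma\|_{\rm op}\le c$, then $Ee^{y\Psi}\le e^{Ay^2w^2}$.*

*Proof.* Let $\omega(x,x')=\langle\gamma(x),\gamma(x')\rangle$, which has $L^2(F^2)$ norm $w$. Let $\kappa=e^{-\|\gamma(x)\|^2/2}$ and define $\kappa'$ likewise. Note that $\|\gamma\|^2\lesssim\delta$ and $\kappa\kappa'\le e^{-|\omega|}$.

The kernel of a random function $f_\theta$ is $E_\theta f_\theta(x)f_\theta(x')$. The kernel of $s_\theta$ is $\kappa\kappa'\sinh\omega$, which is bounded in absolute value by $|\omega|$. That of $\cos\langle\theta,\gamma\rangle$ is $\kappa\kappa'\cosh\omega\le1$. That of $e_\theta=s_\theta-\langle\theta,\gamma\rangle$ is

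$$\kappa\kappa'(\sinh\omega-\omega)+\omega(1-\kappa)(1-\kappa'),$$

whose absolute value is $\lesssim\delta^2|\omega|$. Centering a random function under $F$ does not increase the $L^2(F^2)$ norm of its kernel.

(a) Multiplied by $2\sqrt t$, the linear term in (10) is $\Gamma\theta+\int\gamma e_\theta\,dF$. The kernel bound gives $E\|\int\gamma e_\theta\,dF\|^2\lesssim\delta^2w^2$.

For $l\ge2$, writing sines as complex exponentials gives

$$\Big|E_\theta\prod_{i=1}^{2l}s_\theta(x_i)\Big|\le\Big|E_\epsilon\Big[\prod_{i=1}^{2l}\epsilon_i\,\exp\Big\{-\sum_{i<j}\epsilon_i\epsilon_j\omega(x_i,x_j)\Big\}\Big]\Big|\lesssim\sum_{i<j}\omega(x_i,x_j)^2.$$

Here the $\epsilon_i$ are independent uniform signs. The constant and linear terms of the exponential contribute nothing because $2l\ge4$. Since $h_l$ is degenerate, the centering of $s_\theta$ can be dropped in (10). Each higher-order term there thus has mean square $\lesssim D^2w^2$, which proves the first bound.

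Next, $\Psi-\theta^\top\Gamma\theta'=\operatorname{cov}_F(s_\theta,e_{\theta'})+\operatorname{cov}_F(e_\theta,\langle\theta',\gamma\rangle)$. The mean square of each covariance is the inner product of two centered kernels, and is therefore $\lesssim\delta^2w^2$.

(b) We have $E\Psi=0$ and

$$\nabla_\theta\Psi=\int\Big(s_{\theta'}-\int s_{\theta'}\,dF\Big)\cos\langle\theta,\gamma\rangle\,\gamma\,dF.$$

The kernel bounds and Cauchy–Schwarz give $E\|\nabla_\theta\Psi\|^2\le w^2$. Thus the full gradient satisfies $E\|\nabla\Psi\|^2\le2w^2$.

The second derivative of $\Psi$ in direction $(v,v')$ is at most $2\|\Gamma\|_{\rm op}(\|v\|^2+\|v'\|^2+\|v\|\|v'\|)$ in absolute value. Hence $\|\nabla\Psi\|$ is $3\|\Gamma\|_{\rm op}$-Lipschitz. By Gaussian concentration, $\xi=\|\nabla\Psi\|-E\|\nabla\Psi\|$ satisfies $Ee^{x\xi^2}\le(1-18x\|\Gamma\|_{\rm op}^2)^{-1/2}$ whenever $0\le18x\|\Gamma\|_{\rm op}^2<1$.

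The Maurey–Pisier inequality (Pisier, 1986) states that $Ee^{y(\Psi-E\Psi)}\le E\exp(\pi^2y^2\|\nabla\Psi\|^2/8)$. The claim follows from $\|\nabla\Psi\|^2\le4w^2+2\xi^2$ and $\|\Gamma\|_{\rm op}\le w$. ∎

### B.4 Proof of the lower bound in Theorem 3.1

Fix a copula $F\in\mathcal N$. It suffices to show that $\varepsilon_*(\mathcal N)^2$ is at least a constant times the largest term of $r(F)$. Below, $c_0$ is a sufficiently small universal constant.

We use the second moment method (Ingster and Suslina, 2003). Let $\mathcal L$ be the likelihood ratio of a mixture of alternatives with respect to $F^n$. By Jensen's inequality under the mixture, every test has risk at least

$$E_F\min(1,\mathcal L)\ge E_F\frac{\mathcal L}{1+\mathcal L}\ge\frac1{1+E_F\mathcal L^2}.$$

As $u\ge\log4$, this exceeds $\alpha$ whenever $E_F\mathcal L^2\le2e^{u/4}$.

*The Frobenius term is largest.* Take $t=c_0\sqrt u/(n\|\Sigma\|_F)$. Comparison with the other two terms gives $n\|\Gamma\|_{\rm op}\le c_0$ and $\delta\le c_0$. Also, $nw=c_0\sqrt u$. For $x>0$,

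$$\Pr(\|\Gamma\theta\|^2\le xw^2)\le e\,E\exp\{-\|\Gamma\theta\|^2/(xw^2)\}\le e(1+2/x)^{-1/2}.$$

Choose $x$ so that this is at most $1/8$. By Lemma B.1(a) and Markov's inequality, with probability at least $3/4$,

$$\|\mu(F_\theta)\|^2\gtrsim w^2/t=c_0\|\Sigma\|_F\sqrt u/n.$$

Condition the prior on this event. Lemma B.1(b) gives $E_F\mathcal L^2\le(16/9)Ee^{n\Psi/4}\le2e^{u/4}$.

*The operator term is largest.* Let $e$ be a leading unit eigenvector of $\Sigma$. Take $d\nu=f\,dF$, where $f=\{c_0u/(n\|\Sigma\|_{\rm op})\}^{1/2}\langle e,g\rangle$. Since $D^2u/n\le\|\Sigma\|_{\rm op}$, we have $|f|\le1$. Moreover, $\int f^2dF=c_0u/n$, so $E_F\mathcal L^2\le e^{c_0u}$. By (10),

$$\|\mu(F+\nu)\|\ge(c_0u\|\Sigma\|_{\rm op}/n)^{1/2}-Ac_0Du/n\gtrsim(u\|\Sigma\|_{\rm op}/n)^{1/2}.$$

*The last term is largest.* Choose $s$ with $\|P\chi(s)\|=D$. Let $F_s$ be uniform on a cube of points $x$ as in Lemma 2.1(b). Take $\nu=\eta(F_s-F)$ with $\eta=c_0u/n$. By (10), $\|\mu(F+\nu)\|\ge k\eta D-A\eta^2D\ge\eta D$. Since $(F+\nu)^n\ge(1-\eta)^nF^n$, every test has risk at least $(1-\eta)^n\ge e^{-2c_0u}>\alpha$. ∎

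## Appendix C. Proofs from Section 4

### C.1 Reduction to sign vectors

Let $S=\operatorname{sign}(X_1-X_2)$, so that $T=ESS^\top$. The Hoeffding decomposition gives

$$\Sigma\preceq2\operatorname{cov}\{P\chi(S)\},\qquad\operatorname{tr}\Sigma\le2D^2,\qquad\|\Sigma\|_F^2\le2D^2\|\Sigma\|_{\rm op}.\tag{11}$$

Conversely, take any random sign vector $S$ and an independent $U$ uniform on $(-1,1)$. The copula of $US$ is an extremal mixture, as studied by McNeil, Nešlehová and Smith (2022). For two copies of $US$, Kendall's kernel equals $\chi(S)$ for the copy with the larger $|U|$. Consequently,

$$\tau=E\chi(S),\qquad g(US)=2|U|P\{\chi(S)-\tau\},\qquad\Sigma=\tfrac43\operatorname{cov}\{P\chi(S)\}.\tag{12}$$

### C.2 Proof of Theorem 4.1

By Theorem 3.1, it suffices to find the orders of $\sup\|\Sigma\|_F$, $\sup\|\Sigma\|_{\rm op}$ and $D^2$. For a unit vector $\xi$ in the range of $P$, let $\Xi$ be the symmetric matrix with zero diagonal and upper entries $\xi$. Then $\|\Xi\|_F^2=2$ and $\langle\xi,\chi(S)\rangle=S^\top\Xi S/2$.

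*Upper bounds in (a) and (b).* Assume the block pattern. Let $\Pi$ project $\mathbb R^d$ onto the vectors that are constant on clusters, and put $S_\perp=(I-\Pi)S$. All block sums of $\Xi$ vanish, so $\Pi\Xi\Pi=0$. Therefore

$$\langle\xi,\chi(S)\rangle^2=\tfrac14\{(2\Pi S+S_\perp)^\top\Xi S_\perp\}^2\le d\|\Xi S_\perp\|^2.$$

The matrix $T$ is a block-constant matrix plus a diagonal matrix with entries in $[0,2]$. Thus $ES_\perp S_\perp^\top\preceq2I$, and (11) gives $\|\Sigma\|_{\rm op}\le8d$.

At most $2q$ variables lie in clusters of size at least two, and $P$ annihilates each coordinate indexed by two singletons. Hence $D^2\le2dq$. By (11), $\|\Sigma\|_F\lesssim d\sqrt q$.

*Lower bounds in (a) and (b).* Construct a sign vector $s$ as follows.

- In each cluster of size $d'\ge3$, place $\lfloor d'/3\rfloor$ minus signs. The cluster mean then lies in $[1/3,3/5]$.
- In half of the clusters of size two, rounded up, place one minus sign.
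- Make all other signs positive.

Since $d\ge3$, at least $d/3$ variables lie outside the mixed clusters of size two. Thus $x=\Pi s$ satisfies $\|x\|^2\ge d/27$ and $\|s-x\|^2\ge q/2$.

Let $S=\pi s$, for a uniform permutation $\pi$ within clusters. The copula in (12) satisfies $H_0^*$. Because $(I-P)\chi(S)$ is constant, it has $\Sigma=(4/3)\Omega$, where $\Omega=\operatorname{cov}\{\chi(S)\}$.

For $v$ in the $q$-dimensional space $\ker\Pi$, let $Hv$ be the vector of upper entries of $(xv^\top+vx^\top)/\|x\|$. Then $\|Hv\|\le\|v\|$ and $\langle Hv,\chi(S)\rangle=\|x\|\langle v,S\rangle$. It follows that

$$\operatorname{tr}(H^\top\Omega H)=\|x\|^2\|s-x\|^2\gtrsim dq.$$

As $H^\top\Omega H$ acts on a space of dimension $q$, we get $\|\Omega\|_{\rm op}\gtrsim d$, $\|\Omega\|_F\gtrsim d\sqrt q$ and $D^2\ge\operatorname{tr}\Omega\gtrsim dq$.

*(c)* Here $P$ selects the pairs with $j-i\ge b$, so $\|P\chi(s)\|^2=D^2\asymp d^2$ for every sign vector $s$. Under the null, $\|T\|_{\rm op}\le2b$. Hence $E\langle\xi,\chi(S)\rangle^2\le(d/4)E\|\Xi S\|^2\le db$. By (11), $\|\Sigma\|_{\rm op}\lesssim db$ and $\|\Sigma\|_F\lesssim d^{3/2}b^{1/2}$.

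For the reverse bounds, cut $\{1,\dots,d\}$ into $\lceil d/b\rceil$ intervals of length at most $b$. Assign to them distinct columns of a Hadamard matrix whose order is a power of two, $N\le4d/b$. Choose a row uniformly, and let $S_i$ be its entry in the column assigned to $i$.

Then $P\chi(S)$ has mean zero. Its covariance has trace $D^2$ and rank at most $N$, so its operator and Frobenius norms are at least $D^2/N$ and $D^2/\sqrt N$. Now apply (12).

*(d)* Let $S$ equal $(1,1,-1,-1,\dots)$ or $(1,-1,-1,1,\dots)$ with equal probability, both sequences having period four. At even lags, $S_iS_j$ is deterministic and depends only on the lag. At odd lags, it has mean zero. Thus $ESS^\top$ is Toeplitz.

Moreover, $\chi(S)-E\chi(S)=\pm z$, where $z$ alternates between $1$ and $-1$ along each odd diagonal. The projection $P$ centers each diagonal, so

$$\|Pz\|^2\ge\sum_{j<d,\ j\text{ odd}}(d-j-1)\gtrsim d^2.$$

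By (11) and (12), all three quantities are of order $d^2$.

*(e)* Here $g_{ij}(x)=2(2x_i-1)(2x_j-1)$, so $\Sigma=(4/9)I_p$. Also, $D^2=p$. ∎

### C.3 Proof of Theorem 4.2

The case $n<12M$ is handled as in Appendix B.2. Under the null, the joint law of the $S_\nu$ is invariant under the product group $G^{2Mm}$. The randomization $p$-value is therefore valid (Lehmann and Romano, 2005, Section 15.2).

For any data, the vectors $P\chi(\pi_\nu S_\nu)$ are conditionally independent, centered and bounded by $D$. By (12), each conditional covariance equals $(3/4)\Sigma(C)$ for some $C\in\mathcal N_G$. Inequality (8), with the union bound of Appendix B.1, gives

$$\Pr\{\Lambda_\pi^*>A\,r(\mathcal N_G)\mid X_1,\dots,X_n\}\le\alpha.$$

Under any alternative, the unpermuted averages are batch vectors with mean $\mu$ and $\rho=0$. By Proposition 3.1, $\Lambda^*\ge c\|\mu\|^2-\Delta^2$ with probability at least $1-\alpha$. Since $\Delta^2\lesssim r(\mathcal N_G)$, the power claim follows. ∎

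## Appendix D. Proofs from Section 5

By Lemma 2.2, under any copula,

$$EV=\|R\|_F^2,\qquad\operatorname{var}(V)\lesssim(\|R\|_F+\Delta^2)^4/M.\tag{13}$$

For a sequence $\sigma>0$, put $\widetilde W=JW/(\sqrt2\sigma)$ and $\zeta_n=J\|\mu\|^2/(\sqrt2\sigma)$.

**Lemma D.1.** *Suppose that $M\to\infty$, $\|R\|_{\rm op}+\Delta^2=o(\sigma)$ and $\|R\|_F/\sigma\to\vartheta<\infty$. Then $\widetilde W=\zeta_n+o_P(\sqrt{\zeta_n})+Z_n$, where $Z_n\rightsquigarrow N(0,\vartheta^2)$.*

*Proof.* Expand $W$ about $\mu$. The linear term of $\widetilde W$ has variance at most $2\sqrt2\,\zeta_n\|R\|_{\rm op}/\sigma$. Let $R_0=\operatorname{cov}(Y)$. Since $\|\mu\|^2\le\|R\|_{\rm op}$, we have $\|R_0\|_F/\sigma\to\vartheta$. The degenerate term $Z_n$ thus has variance tending to $\vartheta^2$, which settles the case $\vartheta=0$.

For $\vartheta>0$, Theorem 1 of Hall (1984) gives asymptotic normality provided that

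$$\operatorname{tr}(R_0^4)+J^{-1}E\langle Y-\mu,Y'-\mu\rangle^4=o(\|R_0\|_F^4).$$

The first term is at most $\|R\|_{\rm op}^2\|R_0\|_F^2$. The second is $O(\sigma^4/J)$ by Lemma 2.2. ∎

### D.1 Proof of Proposition 5.1

Since $\|\Sigma\|_F\lesssim D^2$, the assumptions give $M=o(n)$ and $Jm\sim n$. Take $\sigma=\|\Sigma\|_F/m$. Then $\Delta^2=o(\sigma)$ and $\|\mu\|^2=O(\sigma/J)$. Lemma D.1 applies with $\vartheta=1$ and $\zeta_n\to\zeta$. By (13), $V/\sigma^2\to1$ in probability. ∎

### D.2 Proof of Theorem 5.1

Let $M\to\infty$ so slowly that $M^2$ times the left side of (6) is $o(v_n)$. Put $\sigma=v_n/m$. Then $Jm\sim n$ and, uniformly over $\mathcal N_n$,

$$\|R\|_{\rm op}+\Delta^2=o(\sigma/M),\qquad\|R\|_F\le\sigma\{1+o(1/M)\}.$$

*Upper bound.* Reject if at least one of the following occurs:

$$\Lambda>M^{-1/4}\sigma,\qquad V>(1+M^{-1/4})\sigma^2,\qquad\widetilde W>z_{\alpha/2}.$$

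Along any null sequence, the first two events have vanishing probability by Proposition 3.1 and (13). Lemma D.1, applied along subsequences, bounds the limiting probability of the third by $\alpha/2$.

Fix $\zeta>2z_{\alpha/2}$, and consider any alternatives with $\|\mu\|^2\ge\sqrt2\zeta v_n/n$. Pass to a subsequence along which $\|R\|_{\rm op}/\sigma$ and $\|R\|_F/\sigma$ converge in $[0,\infty]$.

- If the first limit is positive, the first event has probability tending to one, because $Q\gtrsim\|R\|_{\rm op}$.
- If the second limit exceeds one, the second event has probability tending to one, by (13).
- Otherwise, Lemma D.1 bounds the limiting type II error by $\Phi(z_{\alpha/2}-\zeta)<\alpha/2$.

The risk is thus eventually below $\alpha$.

*Lower bound.* Fix $0<\zeta<2z_{\alpha/2}$, and choose $F\in\mathcal N_n$ with $\|\Sigma\|_F\sim v_n$. Use the laws $F_\theta$ of Appendix B.3 with $t=4\sqrt2\zeta/(n\|\Sigma\|_F)$. Then $nw=4\sqrt2\zeta$, $\delta\to0$ and $n\|\Gamma\|_{\rm op}\to0$.

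It follows that $\|\Gamma\theta\|/w\to1$ in probability. By Lemma B.1(a), $\zeta_n(F_\theta)\to\zeta$ in prior probability, and $n\Psi/4\rightsquigarrow N(0,2\zeta^2)$. Lemma B.1(b), with $y=n/2$, shows that $e^{n\Psi/4}$ is uniformly integrable. The mixture likelihood ratio therefore satisfies

$$\limsup E_F\mathcal L^2\le e^{\zeta^2}.\tag{14}$$

Under $F$, we have $\widetilde W\rightsquigarrow N(0,1)$, while $\Lambda/\sigma\to0$ and $V/\sigma^2\to1$ in probability. By (14) and Cauchy–Schwarz, the last two limits also hold under the mixture. By Markov's inequality, they hold under $F_\theta$ uniformly over a set of $\theta$ whose prior probability tends to one.

On this set, Proposition 3.1 and (13) force $\|R\|_{\rm op}/\sigma\to0$ and $\|R\|_F/\sigma\to1$. Lemma D.1 then gives $\widetilde W\rightsquigarrow N(\zeta,1)$ under the mixture.

We identify $\mathcal L$ by matching second moments, as in Janson (1995). Put $f(x)=e^{\zeta x-\zeta^2/2}$ and $f_j=\min(f,j)$, and let $Z\sim N(0,1)$. Expand the square, and use (14) and the two limit laws of $\widetilde W$:

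$$\limsup_nE_F\{\mathcal L-f_j(\widetilde W)\}^2\le e^{\zeta^2}-2Ef(Z)f_j(Z)+Ef_j(Z)^2=E\{f(Z)-f_j(Z)\}^2.$$

The right side vanishes as $j\to\infty$. Hence

$$E_F\min(1,\mathcal L)\to E\min\{1,f(Z)\}=2\Phi(-\zeta/2)>\alpha.$$

For every $\zeta'<\zeta$, the prior gives probability tending to one to $\|\mu\|^2\ge\sqrt2\zeta'v_n/n$. So eventually no test has risk at most $\alpha$ at this separation. Letting $\zeta'$ and $\zeta$ increase to $2z_{\alpha/2}$ completes the proof. ∎

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6.

Beare, B. K. and Seo, J. (2020). Randomization tests of copula symmetry. *Econometric Theory* 36.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

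Canonne, C. L., Chen, X., Kamath, G., Levi, A. and Waingarten, E. (2021). Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *Proceedings of SODA*.

Chakraborty, N. and Das, S. (2026). Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38.

Diakonikolas, I., Kane, D. M. and Pensia, A. (2022). Gaussian mean testing made simple. arXiv:2210.13706.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14.

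Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing* 4.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Leung, D. and Drton, M. (2018). Testing independence in high dimensions with sums of rank correlations. *Annals of Statistics* 46.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics* 47.

McNeil, A. J., Nešlehová, J. G. and Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. *Journal of Multivariate Analysis* 191.

Perreault, S., Duchesne, T. and Nešlehová, J. G. (2019). Detection of block-exchangeable structure in large-scale correlation matrices. *Journal of Multivariate Analysis* 169.

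Perreault, S., Nešlehová, J. G. and Duchesne, T. (2020). Hypothesis tests for structured rank correlation matrices. arXiv:2007.09738.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics* 1206. Springer.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* 46.
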